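\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ncal}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}
\title{The Versions That Gossip Skips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source generates versions of its status as a Poisson process, and a network spreads them by memoryless gossip. Each node keeps only its newest version, so it jumps over some versions without ever holding them. This work asks how many, and shows that in every finite network the answer is governed by the fluctuations of the age. If a node waiting for a given version first obtains one that is $K$ versions newer, then $\E[K(K-1)]$ lies between one and four times the overdispersion (variance minus mean) of its version age. The fraction of versions that the node ever holds is determined by the concentration function of its delivery time, up to a logarithmic factor that cannot be removed. For fixed per-node rates, this fraction is found asymptotically on the symmetric complete graph and ring. On the complete graph it tends to $5/6-\pi^2/18$ when the version rate equals the gossip rate. On a square grid fed at one site, it tends to zero with the distance from the source.
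\end{abstract}

\section{Introduction}
Gossip keeps a network timely by discarding whatever has been superseded. In the model of Yates \cite{Yates}, a node that hears a newer version of the source status overwrites its own, and it ignores older versions that arrive later. The resulting version age, the number of versions by which a node lags the source, is now understood on many graphs \cite{survey,MM}.

The lag does not say how much of the source's history a node gets to see. A node that is always a hundred versions behind may receive every version, a little late. It may also receive one version in two hundred. The difference matters to a monitor that keeps a log or must notice a short-lived alarm state. In this work, we ask what fraction of the versions a node ever holds, and how far it jumps when it misses one.

This is a question about the sample path of the age, and the recursion of \cite{Yates} does not answer it. Whether a version is seen depends on a race with its successors, run over the same paths and using the same transmissions. Nevertheless, we show that the age distribution at a single instant controls the outcome, with constants that do not depend on the graph or the rates. The main step is a converse: if the time to reach a node is spread out, then the node must skip versions, however many paths lead to it.

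\section{System Model and Summary of Results}\label{sec:model}
We use the model of \cite{Yates}, with source node $0$ and nodes $\Ncal=\{1,\ldots,n\}$. Version $m\ge1$ is born at the $m$th point $b_m$ of a Poisson process of rate $\lambda_{00}>0$. Node $i\in\{0\}\cup\Ncal$ transmits to node $j\in\Ncal\setminus\{i\}$ at the points of a rate $\lambda_{ij}$ Poisson process. These processes are independent. Node $j$ holds version $N_j(t)$, initially $0$, and a transmission from $i$ replaces it by $\max(N_i,N_j)$.

Fix a set $S\subseteq\Ncal$, typically one node, that is reachable from the source over links of positive rate. Its observer holds version $N_S(t)=\max_{j\in S}N_j(t)$ and has version age $X_S(t)=N_0(t)-N_S(t)$. The \emph{skip} at version $m$ is
\begin{equation}
K_m=\min\{N_S(t)\colon t\ge0,\ N_S(t)\ge m\}-m .
\end{equation}
The observer \emph{sees} version $m$ if $K_m=0$.

To describe $K_m$, extend the transmission processes to negative times, and call a transmission from $i$ to $j$ at time $t$ an \emph{arrow} $(i,j,t)$. A \emph{journey} is a sequence of arrows at increasing times that traces a path from the source. Let $\tau(s)$ be the first time that $S$ is reached by a journey departing strictly after time $s$. Then $\tau$ is a nondecreasing right-continuous step function, and $N_S(t)\ge m$ if and only if $\tau(b_m)\le t$. Define
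\begin{equation}
T=\tau(0),\qquad W=\sup\{a\ge0\colon\tau(a)=\tau(0)\}.
\end{equation}
We call $T$ the \emph{delivery time}. Note that $W\le T$, and that by stationarity
\begin{equation}\label{eq:tie}
\P[W>a]=\P[\tau(a)=\tau(0)]=\P[\tau(-a)=\tau(0)].
\end{equation}

The skip $K_m$ counts the versions $m'>m$ with $\tau(b_{m'})=\tau(b_m)$. Since births are independent of arrows, each $K_m$ has the law of a variable $K$ that, given $W$, is Poisson with mean $\lambda_{00}W$. The intervals between births, together with their arrows, are i.i.d., so the sequence $(K_m)$ is stationary and ergodic. The long-run fraction of versions seen is therefore
\begin{equation}\label{eq:q}
q=\P[K=0]=\P[W\le\xi],
\end{equation}
where $\xi$ is an independent exponential variable of rate $\lambda_{00}$.

Similarly, $X_S(t)$ converges in law to a variable $X$ that, given $T$, is Poisson with mean $\lambda_{00}T$ \cite{MM}. Thus the laws of $X$ and $T$ determine each other, and the \emph{overdispersion} of the version age is
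\begin{equation}\label{eq:D}
D=\Var[X]-\E[X]=\lambda_{00}^2\Var[T].
\end{equation}

Let $G(x)=\P[T>x]$. As $T$ is the absorption time of a finite Markov chain, $G$ is positive, and the hazard rate $h=-G'/G$ is bounded and continuous on $[0,\infty)$. Also $G$ is log-concave, so $h$ is nondecreasing; see Section~\ref{sec:proof}. Define
\begin{align}
Q(a)&=\sup_x\P[x\le T\le x+a],\\
U(a)&=1-\E\left[\frac{G(T+a)}{G(T)}\right].
\end{align}
Here $Q$ is the concentration function of $T$. Our main result bounds the law of $W$ using only the law of $T$.

\begin{theorem}\label{thm:main}
For every finite network, every reachable set $S$ and every $a\ge0$,
\begin{equation}\label{eq:main}
Q(a)\le\P[W\le a]\le U(a).
\end{equation}
Moreover, there is a sequence of networks, each made of parallel lines from the source to one observer node, whose delivery times converge in law to $T$ and along which $\P[W\le a]\to U(a)$ for every $a$.
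\end{theorem}

The lower bound is elementary. The upper bound is the substance of the theorem, and the second statement says that it is best possible for every age distribution that a network can have. The proof is completed in Section~\ref{sec:proof}. In terms of versions, Theorem~\ref{thm:main} gives the following.

\begin{theorem}\label{thm:skip}
For every finite network and every reachable set $S$,
\begin{equation}\label{eq:moment}
D\le\E[K(K-1)]\le4D,
\end{equation}
and, with $\bar Q=\E[Q(\xi)]$,
\begin{equation}\label{eq:fraction}
\frac{e^{-1}}{\sqrt{1+12D}}\le\bar Q\le q\le\bar Q\Bigl(1+\ln\frac1{\bar Q}\Bigr).
\end{equation}
In \eqref{eq:moment}, the constant $1$ cannot be raised and the constant $4$ cannot be lowered below $2$. In \eqref{eq:fraction}, $q=\bar Q$ for a single link, while $q\sim\bar Q\ln(1/\bar Q)$ along some sequence of networks with $\bar Q\to0$.
\end{theorem}

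The quantity $D$ takes just one more pass of the recursion for $\bar v_S=\E[X]$ in \cite[Theorem~1]{Yates}. Write $\lambda_i(S)=\sum_{j\in S}\lambda_{ij}$ and $\bar w_S=\E[X(X-1)]$. The standard second moment recursion (cf.\ \cite{AD}) reads
\begin{equation}
\bar w_S=\frac{2\lambda_{00}\bar v_S+\sum_{i\in\Ncal\setminus S}\lambda_i(S)\bar w_{S\cup\{i\}}}{\lambda_0(S)+\sum_{i\in\Ncal\setminus S}\lambda_i(S)},
\end{equation}
and $D=\bar w_S-\bar v_S^2$.

Finally, we treat the two symmetric networks of \cite{Yates} and a grid. In each, every node gossips at total rate $\lambda$, split equally among its neighbors.

\begin{theorem}\label{thm:examples}
Fix $\lambda$ and $\theta=\lambda_{00}/\lambda$, and let $S$ be one node.

(a) On the complete graph with $\lambda_{0j}=\lambda/n$ for all $j$,
\begin{equation}\label{eq:complete}
\lim_{n\to\infty}q=\sum_{k\ge2}p_k(1-\mu_k),\quad p_k=\frac{\theta}{k+\theta}\prod_{j=1}^{k-1}\frac{j}{j+\theta},
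\end{equation}
where $\mu_2=\pi^2/6-1$ and $\mu_k=\frac1{k-2}\sum_{j=2}^{k-1}\frac1j$ for $k\ge3$. For $\theta=1$, the limit is $5/6-\pi^2/18\approx0.285$.

(b) On the ring with $\lambda_{0j}=\lambda/n$ for all $j$, $q\sim\theta^{-1}\sqrt{\pi/(2n)}$ as $n\to\infty$.

(c) On the grid $\mathbb Z^2$, let the source be the origin, transmitting at rate $\lambda/4$ to each of its neighbors. There are $c_1,c_2>0$ such that, at all sufficiently large distances $L$ from the source,
\begin{equation}\label{eq:grid}
c_1\sqrt{\frac{\ln L}{L}}\le q\le c_2\frac{\ln\ln L}{\sqrt{\ln L}}.
\end{equation}
\end{theorem}

Thus a node of the complete graph falls ever further behind as $n$ grows, yet it keeps seeing a fixed share of the versions. On the grid, the cut rate between source and observer does not decrease with distance, yet the share vanishes.

\section{Related Work}
Following \cite{Yates}, the average version age was analyzed on rings and clustered networks \cite{BBU} and on many other graphs; see the survey \cite{survey}. Abd-Elmagid and Dhillon \cite{AD} derived higher and joint moments of the ages. Maranzatto and Michelen \cite{MM} identified the age distribution with that of a first-passage percolation time. These results describe the network at one instant. We know of no earlier analysis of skipped versions in general gossip networks.

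The closest work concerns special topologies. Kam \emph{et al.}\ \cite{Kam} distinguished informative from obsolete packets at parallel servers, and our extremal networks approximate an infinite-server system of this kind. Lines of preemptive servers were studied in \cite{YatesLine}, and Delfani and Pappas \cite{DP} computed update rates along a slotted line with feedback. Our line example is the classical reflection argument for coalescing walks \cite{KM,Arratia}. It serves only as a benchmark, since it relies on there being a single path.

Our main tool is the conditional association theorem of van den Berg, H\"aggstr\"om and Kahn \cite{BHK}. Lemma~\ref{lem:key} is a space-time analogue of their result that two percolation clusters are negatively correlated when conditioned not to meet, and its proof follows their plan of conditioning on one cluster. What is new is its use to compare $W$ with $T$ sharply. In spirit, \eqref{eq:moment} resembles Chatterjee's link between small variance and the existence of many near-optimal paths \cite{Chatterjee}. For the grid, we rely on known fluctuation estimates \cite{PP,Elboim,BR}.

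\section{Applications of Theorem~\ref{thm:main}}
This section uses \eqref{eq:main} and the log-concavity of $G$, both of which are proved independently in Section~\ref{sec:correlation}. We begin with two simple families and then prove Theorems~\ref{thm:skip} and~\ref{thm:examples}.

\subsection{Toy examples: one line and parallel lines}\label{sec:toy}
Consider a line $0\to1\to\cdots\to n$ with arbitrary positive rates and $S=\{n\}$. Journeys departing after time $0$ have a front, the farthest node that they have reached, and so do journeys departing after time $a$. From time $a$ on, the two fronts move independently while apart, and together once they meet. We have $W>a$ exactly when they meet before node $n$.

Now give the later front fresh clocks from the meeting onward. Its travel time $T'$ becomes an independent copy of $T$. It can finish first only if the fronts meet before node $n$, and then it does so with probability $1/2$. Hence
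\begin{equation}\label{eq:line}
\P[W>a]=2\P[a+T'<T]=\P[\,|T-T'|>a].
\end{equation}
In particular, $\E[K(K-1)]=2D$ on every line.

At the other extreme, suppose that updates never share a link. Given a nondecreasing right-continuous $h\colon[0,\infty)\to[0,\infty)$, not identically zero, let $\nu$ be the measure with $\nu([0,x])=h(x)$. In the \emph{ideal system}, pairs $(t,y)$ of departure times and delays form a Poisson process of intensity $dt\,\nu(dy)$, and
\begin{equation}
\tau^*(s)=\min\{t+y\colon t>s\}.
\end{equation}
Then $\tau^*(0)$ has survival function $G(x)=\exp(-\int_0^xh)$. Given $\tau^*(0)=x$, we have $\tau^*(-a)=x$ exactly when no point has $-a<t\le0$ and $t+y<x$. This has probability $\exp(-\int_x^{x+a}h)=G(x+a)/G(x)$. Therefore
\begin{equation}\label{eq:ideal}
\P[\tau^*(-a)<\tau^*(0)]=U(a).
\end{equation}

\begin{lemma}\label{lem:parallel}
For every bounded $h$ as above, there are networks of parallel lines for which $T$ converges in law to $\tau^*(0)$ and $\P[W\le a]\to U(a)$ for all $a$. The moments of $T$ and $W$ converge to those of their limits, and $Q$ converges pointwise to the concentration function of $\tau^*(0)$.
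\end{lemma}
\begin{IEEEproof}
Round each delay down to a multiple of $1/k$ and delete the points with delay above $k$. As $k\to\infty$, the resulting value of $\tau^*(s)$ converges almost surely to the original one. The rounded measure has finitely many atoms. Realize an atom of mass $\mu$ at $y>0$ by a link of rate $\mu$ out of the source, followed by a line of $\ell$ links of rate $\ell/y$ ending at the observer. Realize an atom at $0$ by a direct link.

On each line, the transit time of the first source arrow after a given time tends to $y$ in probability as $\ell\to\infty$. Hence, along a diagonal sequence of networks, $(\tau(-a),\tau(0))$ converges in law to $(\tau^*(-a),\tau^*(0))$ for every $a$. Strict inequality defines an open set, so \eqref{eq:tie} and \eqref{eq:ideal} give $\liminf\P[W\le a]\ge U(a)$.

The survival functions $G_r$ of these networks converge uniformly to the positive continuous function $G$. Thus $Q_r\to Q$ and $U_r\to U$, and \eqref{eq:main} gives the matching upper limit. Log-concavity gives $G_r(jx)\le G_r(x)^j$ for integers $j\ge1$, so the delivery times have uniformly exponential tails. Since $W\le T$, the moments converge.
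\end{IEEEproof}

This construction also shows that reducing the age can reduce $q$. One atom of mass $\mu$ at $y$ gives $q=\mu/(\mu+\lambda_{00})$. After adding a direct link of rate $\eta$, we get $q\to\eta/(\eta+\lambda_{00})$ as $y\to\infty$. With $\eta\ll\lambda_{00}\ll\mu$, one extra link takes $q$ from nearly $1$ to nearly $0$.

\subsection{Proof of Theorem~\ref{thm:skip}}
Let $T'$ be an independent copy of $T$. Since $G\le1$, we have $1-U(a)\ge\E[G(T+a)]=\P[T'-T>a]$. Also $Q(a)\ge\P[\,|T-\E T|\le a/2]$. Thus \eqref{eq:main} implies
\begin{equation}\label{eq:tails}
\P[T'-T>a]\le\P[W>a]\le\P[2|T-\E T|>a].
\end{equation}
Multiplying by $2a$ and integrating over $a\ge0$ gives
\[
\Var[T]\le\E[W^2]\le4\Var[T].
\]
As $\E[K(K-1)]=\lambda_{00}^2\E[W^2]$, this is \eqref{eq:moment}.

Next, let $\phi(z)=z(1-\ln z)$, which is increasing and concave on $[0,1]$. Because $G(T)$ is uniform on $(0,1)$ and $G(T)-G(T+a)\le Q(a)$, we have $U(a)\le\int_0^1\min(1,Q(a)/z)\,dz$. Hence
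\begin{equation}\label{eq:phi}
Q(a)\le\P[W\le a]\le\phi(Q(a)).
\end{equation}
Averaging over $a=\xi$ and using Jensen's inequality gives $\bar Q\le q\le\phi(\bar Q)$.

Adding an independent uniform variable on $(0,a)$ to $T$ produces a density bounded by $Q(a)/a$. A density bounded by $M$ has variance at least $1/(12M^2)$, so
\[
\Var[T]+\frac{a^2}{12}\ge\frac{a^2}{12Q(a)^2}.
\]
Taking $a=1/\lambda_{00}$ and using $\bar Q\ge e^{-1}Q(1/\lambda_{00})$ completes \eqref{eq:fraction}.

It remains to prove the sharpness claims. By \eqref{eq:line}, the constant $4$ cannot be lowered below $2$. On a single link, $T$ is exponential and $Q=U$, so $q=\bar Q$. For the other two claims, Lemma~\ref{lem:parallel} lets us work with ideal systems, where $\P[W\le a]=U(a)$.

First take $h=\epsilon$ on $[0,1)$ and $h=k>\epsilon$ on $[1,\infty)$. If $T<1$ then $1/G(T)\le e^\epsilon$, and otherwise $G(T+a)/G(T)=e^{-ka}$. Therefore
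\[
\E[W^2]\le e^\epsilon\Var[T]+2/k^2.
\]
As $k\to\infty$, $\Var[T]$ has a positive limit. Since $\epsilon$ is arbitrary, the constant $1$ cannot be raised.

Second, take $h(x)=1/(1-x)$ for $x\le1-1/k$ and $h(x)=k$ thereafter. The density of $T$ is at most $1$, so $\bar Q\le1/\lambda_{00}$. For $0<a<1$ and large $k$,
\[
U(a)\ge\int_0^{1-a-1/k}\frac{a\,dx}{1-x}\ \xrightarrow{k\to\infty}\ a\ln\frac1a.
\]
Let $\lambda_{00}\to\infty$, with $k$ growing fast enough. Then $q\ge(1-o(1))\lambda_{00}^{-1}\ln\lambda_{00}\ge(1-o(1))\phi(\bar Q)$, as required.

\subsection{Versions seen on the complete graph}
Here symmetry permits a direct calculation. Set $\lambda=1$ and $\kappa=(n-1)/n$, so that the source acts as a node of weight $\kappa$. By symmetry, $q$ is the expected fraction of nodes that ever hold a given version $m$.

Suppose that $Z-1$ nodes of $\Ncal$ hold version $m$ when version $m+1$ is born. Before that birth, while there are $k-1$ holders, another is added at rate $(k-1+\kappa)(n-k+1)/(n-1)\to k$. This competes with a birth at rate $\theta$, so $\P[Z=k]\to p_k$, and $\sum_{k\ge1}p_k=1$. If $Z=1$, no node ever holds $m$. It therefore suffices to show that, given $Z=k\ge2$, the expected fraction tends to $1-\mu_k$.

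From the birth of $m+1$, let $u$ and $v$ count the nodes with versions $>m$ and $\ge m$. Initially $(u,v)=(0,k-1)$. Put $\rho=(u+\kappa)/(v+\kappa)$. Multiplying all rates by $(n-1)/(v+\kappa)$ leaves the jump chain unchanged and gives
\begin{equation}
(u,v)\to\begin{cases}
(u+1,v+1)&\text{at rate }\rho(n-v),\\
(u,v+1)&\text{at rate }(1-\rho)(n-v),\\
(u+1,v)&\text{at rate }\rho(1-\rho)(v+\kappa).
\end{cases}
\end{equation}
Call the new time $y$. Then $n-v(y)$ is binomial with parameters $n-k+1$ and $e^{-y}$. A node acquires version $m$ exactly at transitions of the second type, so the expected fraction is
\begin{equation}\label{eq:count}
\frac{k-1}{n}+\E\int_0^\infty(1-\rho(y))\frac{n-v(y)}{n}\,dy .
\end{equation}

Let $y_0=n^{-2/3}$. Then $v(y_0)\to\infty$ in probability, while the expected number of third-type transitions before $y_0$ is at most $y_0(k+ny_0)\to0$. Without those transitions, $\rho$ is the proportion in a P\'olya urn with initial weights $(\kappa,k-1)$, drawn at independent times. After $d$ draws, this proportion is within $d^{-1/2}$ in $L^2$ of its $\mathrm{Beta}(\kappa,k-1)$ limit. Hence $\rho(y_0)$ converges in law to $\beta\sim\mathrm{Beta}(1,k-1)$.

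The first two transition types together give $\rho$ no drift, and the third gives it drift $\rho(1-\rho)$. The martingale part of $\rho$ accumulates variance at rate at most $(n-v)/(v+1)^2+1/v$. Since $v$ increases at rate $n-v$, the conditional variance accumulated over $[y_0,Y]$ is at most $(1+Y)/v(y_0)$. By the Doob and Gronwall inequalities, $\rho$ is uniformly close in probability on $[y_0,Y]$ to the solution of $\rho'=\rho(1-\rho)$ started from $\rho(y_0)$. In the limit, this solution is $\beta e^y/(1-\beta+\beta e^y)$.

The range $y>Y$ contributes at most $e^{-Y}$ to \eqref{eq:count}. So \eqref{eq:count} converges to
\[
1-\E\int_0^\infty\frac{\beta\,dy}{1-\beta+\beta e^y}=1-\E\left[\frac{\beta\ln(1/\beta)}{1-\beta}\right].
\]
The last expectation is $(k-1)\int_0^1z(1-z)^{k-3}\ln(1/z)\,dz=\mu_k$, which proves \eqref{eq:complete}.

For $\theta=1$, we have $p_k=1/(k(k+1))$. Exchanging sums and using partial fractions,
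\[
\sum_{k\ge3}p_k\mu_k=\sum_{j\ge2}\frac1j\left[\frac1{6(j-1)}+\frac1{6j}-\frac1{3(j+1)}\right]=\frac{\mu_2}{6}.
\]
As $p_2=1/6$, the limit is $1/2-\mu_2/3=5/6-\pi^2/18$.

\subsection{Versions seen on the ring}
On the ring, the upper bound in Theorem~\ref{thm:main} is asymptotically exact. In any network, $\psi(a)=\P[\tau(a)>\tau(0)]$ is nondecreasing and, by stationarity, subadditive. Thus $\psi(a)\le kU(a/k)\to a\E[h(T)]$ as $k\to\infty$. Also $\psi(b)\le\lceil b/a\rceil\psi(a)$. For $a,b>0$, these give
\begin{equation}\label{eq:sub}
\frac{a}{a+b}\,\psi(b)\le\psi(a)\le a\E[h(T)].
\end{equation}
Recall that $q=\E[\psi(\xi)]$, and set $\lambda=1$.

Looking back from a fixed time, let $R_y$ be the arc of nodes that can reach the observer using the ring arrows of the last $y$ time units. Then $|R_y|=\min(n,1+\Pi(y))$ for a rate $1$ Poisson process $\Pi$, and
\[
G(x)=\E\exp\Bigl(-\frac1n\int_0^x|R_y|\,dy\Bigr).
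\]
The exponential decreases with $\Pi$, while $|R_x|$ increases. Differentiating and applying the Harris inequality (stated in Section~\ref{sec:correlation}) gives $h(x)\le(1+x)/n$. By the law of large numbers, $G(z\sqrt n)\to e^{-z^2/2}$. Log-concavity gives uniform integrability, so $\E[T]\sim\sqrt{\pi n/2}$, as found in \cite{BBU}. Now \eqref{eq:sub} yields
\[
q\le\frac{1+\E[T]}{\theta n}\sim\frac1\theta\sqrt{\frac{\pi}{2n}}.
\]

For the lower bound, map a source arrow at time $t$, sent to a node at distance $d$ from the observer, to the point $(t,2d)/\sqrt n$. These points converge to a unit intensity Poisson process on $\mathbb R\times[0,\infty)$. Fix $\epsilon,M>0$. With probability tending to one, source arrows after time $-\epsilon\sqrt n$ can reach the observer by time $M\sqrt n$ only if $d\le(M+\epsilon)\sqrt n$, because each end of the arc advances at rate $1/2$. The number of source arrows in this range of times and distances has bounded mean. Each is relayed to the observer in time $2d+o(\sqrt n)$, in probability.

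Letting $M\to\infty$, we see that $(\tau(-\epsilon\sqrt n),\tau(0))/\sqrt n$ converges in law to $(\tau^*(-\epsilon),\tau^*(0))$ for the ideal system with $h(x)=x$. By \eqref{eq:ideal},
\[
\liminf_{n\to\infty}\psi(\epsilon\sqrt n)\ge1-\E\bigl[e^{-\epsilon\tau^*(0)-\epsilon^2/2}\bigr].
\]
As $\epsilon\to0$, the right side is asymptotic to $\epsilon\sqrt{\pi/2}$. Taking $b=\epsilon\sqrt n$ in \eqref{eq:sub} therefore gives $\liminf\sqrt n\,\psi(a)\ge a\sqrt{\pi/2}$. Fatou's lemma completes the proof of Theorem~\ref{thm:examples}(b).

\subsection{Versions seen on the grid}
Journeys departing after a given time reach only finitely many nodes in finite time. So $\tau(0)$ and $\tau(a)$ almost surely agree with their values in all large enough boxes. It follows that \eqref{eq:tails} and \eqref{eq:phi}, and hence \eqref{eq:moment} and \eqref{eq:fraction}, hold on $\mathbb Z^2$.

The set of reached nodes grows across each boundary edge at rate $\lambda/4$. Thus $T$ has the law of the first-passage time over distance $L$ with i.i.d.\ exponential edge weights. For this passage time and $L\ge2$, there is a constant $c$ such that
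\[
\Var[T]\le\frac{cL}{\ln L},\qquad Q(1)\le\frac{c}{\sqrt{\ln L}}.
\]
The first bound is due to Bena\"im and Rossignol \cite{BR}. The second is \cite[Theorem~1.1]{Elboim}; see also \cite{PP}. Since $Q(a)\le(a+1)Q(1)$, we have $\bar Q=O(1/\sqrt{\ln L})$. Substituting both bounds in \eqref{eq:fraction} gives \eqref{eq:grid}.

\section{Correlation Inequalities for Skip Analysis}\label{sec:correlation}
We now prove Theorem~\ref{thm:main}, using two published results.

The \emph{Harris inequality} \cite[Theorem~20.4]{LP} states that two square-integrable functions of a Poisson process have nonnegative covariance if both increase when points are added.

The \emph{conditional association theorem} \cite[Theorem~3.3]{BHK} concerns a contact process on a finite set, with arbitrary nonnegative infection and recovery rates and a deterministic initial state. Given that all sites of a set $C$ are healthy at time $y$, any two increasing events in the states of the other sites at time $y$ are nonnegatively correlated. The same then holds for two decreasing events. We use the case of zero recovery rates.

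\subsection{Gossip conditioned on no delivery}
For $t\ge0$, let $C_t$ consist of the source and the nodes reached by time $t$ by journeys departing after $0$. This is a Markov chain that adds $j\notin C$ at rate $\lambda(C,j)=\sum_{i\in C}\lambda_{ij}$, and $T$ is the first time that it meets $S$. Let $g_y(C)$ be the probability that the chain started from $C$ avoids $S$ for time $y$. This is nonincreasing in $C$, and it is positive exactly when $C\cap S=\emptyset$. We order paths of the chain by inclusion at all times.

\begin{lemma}\label{lem:assoc}
Given $T>x$, a bounded increasing function and a bounded decreasing function of the path $(C_t)_{0\le t\le x}$ have nonpositive covariance.
\end{lemma}
\begin{IEEEproof}
Reading the arrows backward in time gives $g_y(C)=\P[R_y\cap C=\emptyset]$. Here $R$ starts from $S$ and adds $i\in\{0\}\cup\Ncal$ at rate $\sum_{j\in R}\lambda_{ij}$, so it is a contact process without recovery. For $C$ disjoint from $S$,
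\[
r_j(y,C):=\frac{g_y(C\cup\{j\})}{g_y(C)}=\P[j\notin R_y\mid R_y\cap C=\emptyset].
\]
Enlarging $C$ conditions on a further decreasing event. By conditional association, $r_j(y,C)$ is nondecreasing in $C$.

By the Markov property, the chain conditioned on $T>x$ adds $j$ at time $t$ at rate
\[
\gamma_j(t,C)=\lambda(C,j)\,r_j(x-t,C).
\]
This rate is nondecreasing in $C$ and bounded by some $\Gamma$. Construct the conditioned chain from a unit intensity Poisson process on $[0,x]\times[0,\Gamma]\times\Ncal$: at a point $(t,z,j)$, add $j$ if $z<\gamma_j(t,C_{t-})$. By induction over the points in time order, adding points can only enlarge the path. The Harris inequality now gives the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:key}
For all $a,b,x\ge0$,
\begin{equation}\label{eq:key}
\P[\tau(-a)>x,\ \tau(0)>x+b]\le\frac{G(x+a)\,G(x+b)}{G(x)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
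Let $B=\{\tau(0)>x\}$, $B_1=\{\tau(-a)>x\}$ and $B_2=\{\tau(0)>x+b\}$. Both $B_1$ and $B_2$ are contained in $B$, and their probabilities are $G(x+a)$ and $G(x+b)$. We must show that they are nonpositively correlated given $B$.

Write $\mathbf C=(C_t)_{0\le t\le x}$, and say that $\mathbf C$ \emph{covers} an arrow $(i,j,t)$ if $0<t\le x$ and $i\in C_{t-}$. Take independent copies $\omega'$ and $\omega''$ of the arrow processes, and build $\mathbf C$ from $\omega'$. Let $\omega$ consist of the covered arrows of $\omega'$, the uncovered arrows of $\omega''$ up to time $x$, and all arrows of $\omega'$ after time $x$.

On each link, the choice between the two copies is predictable. So each link of $\omega$ has constant intensity $\lambda_{ij}$ in the joint filtration, and no two links fire together. By Watanabe's characterization \cite{Bremaud}, the links of $\omega$ are independent Poisson processes. We may therefore use $\omega$ as the network's arrows. Its path is $\mathbf C$, because only covered arrows change the path, and $\omega''$ is independent of $\mathbf C$.

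Fix a path $\mathbf C$ in $B$. A journey that uses a covered arrow stays inside $C_t$ from then on, so it cannot reach $S$ by time $x$. Hence $B_1$ occurs exactly when no journey made of uncovered arrows of $\omega''$ departs after $-a$ and reaches $S$ by time $x$. A larger path covers more arrows. Therefore $\Phi(\mathbf C)=\P[B_1\mid\mathbf C]$ is \emph{increasing} on paths in $B$.

On the other hand, given $\mathbf C$, the event $B_2$ depends only on arrows after time $x$. It is conditionally independent of $B_1$ and has probability $g_b(C_x)$, which is \emph{decreasing} in the path. By Lemma~\ref{lem:assoc},
\begin{align*}
\P[B_1\cap B_2\mid B]&=\E[\Phi(\mathbf C)\,g_b(C_x)\mid B]\\
&\le\P[B_1\mid B]\,\P[B_2\mid B].
\end{align*}
Multiplying by $\P[B]=G(x)$ gives \eqref{eq:key}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
For any $t$, the event $\{\tau(0)\le t<\tau(a)\}$ implies $W\le a$. Since $\tau(0)\le\tau(a)$, it has probability $G(t-a)-G(t)$. Taking the supremum over $t$ proves the lower bound in \eqref{eq:main}.

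For the upper bound, subtract \eqref{eq:key} from $\P[\tau(-a)>x]=G(x+a)$ to obtain
\begin{multline}\label{eq:cell}
\P[x<\tau(-a)\le\tau(0)\le x+b]\\
\ge\frac{G(x+a)}{G(x)}\,\P[x<T\le x+b].
\end{multline}
Take $b=2^{-k}$ and sum over $x=0,b,2b,\ldots$. The left side becomes the probability that $\tau(-a)$ and $\tau(0)$ lie in the same dyadic interval of length $b$. As $k\to\infty$, these events decrease to $\{\tau(-a)=\tau(0)\}$. The function $G(x+a)/G(x)$ is continuous and bounded by $1$, so the right side converges to $\E[G(T+a)/G(T)]$. With \eqref{eq:tie}, this gives $\P[W>a]\ge1-U(a)$, and \eqref{eq:main} is proved.

The event in \eqref{eq:key} contains $\{\tau(-a)>x+b\}$, so
\[
G(x+a+b)\,G(x)\le G(x+a)\,G(x+b).
\]
Thus $G$ is log-concave, a fact that also follows from Pr\'ekopa's theorem and the first-passage representation in \cite{MM}. The hazard rate $h$ is therefore nondecreasing as well as bounded. Applying Lemma~\ref{lem:parallel} to this $h$ proves the second statement of Theorem~\ref{thm:main}.

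\section{Conclusion}
The mean of the version age measures how far a node lags the source. We have shown that, in every finite memoryless gossip network, its overdispersion measures how far the node jumps. Among networks with a given age distribution, none lets a node see more versions than the ideal system in which updates travel independently.

Two questions remain open. We do not know whether the constant $4$ in \eqref{eq:moment} can be replaced by $2$, which would make the line the opposite extreme to the ideal system. Also, although the logarithm in \eqref{eq:fraction} is necessary in terms of $\bar Q$, we do not know whether $q\ge c\,\E[U(\xi)]$ for a universal $c>0$. If so, the full age distribution would determine the fraction of versions seen up to a constant factor.

\begin{thebibliography}{99}
\bibitem{Yates} R.~D. Yates, ``The age of gossip in networks,'' in \emph{Proc. IEEE ISIT}, 2021, arXiv:2102.02893.
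\bibitem{survey} P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus, ``Age of information in gossip networks: A friendly introduction and literature survey,'' arXiv:2312.16163.
\bibitem{MM} T.~J. Maranzatto and M.~Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv:2409.12710.
\bibitem{AD} M.~A. Abd-Elmagid and H.~S. Dhillon, ``Distribution of the age of gossip in networks,'' \emph{Entropy}, vol.~25, 2023.
\bibitem{BBU} B.~Buyukates, M.~Bastopcu, and S.~Ulukus, ``Version age of information in clustered gossip networks,'' arXiv:2109.08669.
\bibitem{Kam} C.~Kam, S.~Kompella, G.~D. Nguyen, and A.~Ephremides, ``Effect of message transmission path diversity on status age,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{YatesLine} R.~D. Yates, ``Age of information in a network of preemptive servers,'' arXiv:1803.07993.
\bibitem{DP} E.~Delfani and N.~Pappas, ``Version-aware communication in multi-hop IoT networks with feedback,'' arXiv:2607.04996.
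\bibitem{KM} S.~Karlin and J.~McGregor, ``Coincidence probabilities,'' \emph{Pacific J. Math.}, vol.~9, 1959.
\bibitem{Arratia} R.~Arratia, ``Coalescing Brownian motions on the line,'' Ph.D. dissertation, Univ. of Wisconsin, Madison, 1979.
\bibitem{BHK} J.~van den Berg, O.~H\"aggstr\"om, and J.~Kahn, ``Some conditional correlation inequalities for percolation and related processes,'' \emph{Random Structures Algorithms}, vol.~29, 2006. Theorem numbers follow arXiv:math/0408176.
\bibitem{Chatterjee} S.~Chatterjee, \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{PP} R.~Pemantle and Y.~Peres, ``Planar first-passage percolation times are not tight,'' in \emph{Probability and Phase Transition}, 1994, pp.~261--264.
\bibitem{Elboim} D.~Elboim, ``Small ball probabilities for the passage time in planar first-passage percolation,'' arXiv:2406.10971.
\bibitem{BR} M.~Bena\"im and R.~Rossignol, ``Exponential concentration for first passage percolation through modified Poincar\'e inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~44, 2008.
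\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
\bibitem{Bremaud} P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981, ch.~II.
\end{thebibliography}
\end{document}
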